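\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algcompatible,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\eps}{\epsilon}

\title{Ski Rental in a Crowd:\\ Pooling Distributional Predictions of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a skier has a predicted distribution for the length of her season but does not know its Earth Mover's error $\eta$. When skis cost $b$, Cui and Dinitz obtain additive loss $O(\min(\sqrt b\max(\eta,1),\, b\log b))$, and their lower bounds rule out the loss $O(\sqrt{b\eta})$ that is possible when $\eta$ is known. We ask whether \emph{unrelated} skiers can help one another. There are $n$ independent seasons, each with its own starting date, true distribution and prediction, and no costs are shared. We show that handling them jointly beats every way of handling them separately. Among algorithms that lose at most $c$ per skier on exact predictions, the optimal loss per skier at average error $\eta\ge c^2/b$ is
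\[
\Theta\!\left(\min(\sqrt{b\eta},b)+b\min\Big(\frac{\eta}{c},\sqrt{\frac{\ln(2+\eta\sqrt n/c)}{n}},1\Big)+\min\Big(\eta,\frac bn\ln\frac bc\Big)\right).
\]
One deterministic algorithm attains this for all $\eta$ at once. For $c=\sqrt b$, two skiers halve the optimal robustness, $\Theta(\log b)$ skiers remove its logarithm, and $\Theta(b)$ skiers do as well, up to constants, as if they were told $\eta$.

The matching lower bound holds for randomized algorithms, even when the skiers are identically distributed and arrive together. We also determine the leading constants of both logarithmic terms.
\end{abstract}

\section{Introduction}

An algorithm with predictions has to decide how far to trust its advice before it learns whether the advice is right. The resulting tension between \emph{consistency} (performance on exact predictions) and \emph{robustness} (performance on arbitrary ones) is usually studied on a single instance. The standard test case is ski rental~\cite{karlin,purohit}, in which a skier pays $1$ per day until either her season ends or she buys skis for $b$.

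Cui and Dinitz~\cite{cd} study the version in which the season length has an unknown distribution $p$ and the prediction is a distribution $\hat p$ at unknown Earth Mover's distance $\eta$ from $p$. Their algorithm waits $\sqrt b$ days beyond the buying time that is optimal for $\hat p$, and cuts off very long rentals. Compared with the best policy for $p$, it loses $O(\min(\sqrt b\max(\eta,1),\, b\log b))$. They prove that the factor $\sqrt b$ cannot be lowered and that consistency $O(\sqrt b)$ forces robustness $\Omega(b\log b)$. A skier who is told $\eta$ does much better: by a result of Besbes, Ma and Mouchtaki~\cite{bmm}, she loses only $O(\min(\sqrt{b\eta},b))$.

A predictor is rarely used just once, however. A data center may run thousands of idle timers, each with its own forecast. This suggests a question: \emph{is anything gained by solving many unrelated ski rental instances together?} It may seem that nothing is. The costs add up separately, the seasons are independent, and the adversary chooses a different truth for each skier. Watching the others therefore tells a skier nothing about her own season, or about the quality of her own prediction. The seasons may also all be in progress at once, and a skier who has bought is never seen again.

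We show that the gain is in fact polynomial in $b$, and we determine it for every number of skiers. A large enough crowd closes the whole gap between the bounds of~\cite{cd} and~\cite{bmm}. The effect resembles Stein's paradox~\cite{stein}, where unrelated means are best estimated jointly. The closest precedent in ski rental is due to Antoniadis et al.~\cite{dpm}, who tune their trust in point predictions by online learning over a sequence of non-overlapping instances. We compare with these and other works in Section~\ref{sec:related}.

\section{Our results and contributions}

\subsection{Problem setup and definitions}

Renting costs $1$ per day and buying costs an integer $b\ge4$. All distributions have finite support in the positive integers. For $T\sim p$, write $Q_p(t)=\Pr(T>t)$. The \emph{threshold} $K\in\{0,1,\dots,\infty\}$ rents for $K$ days and then buys if the season continues. Its expected cost is
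\[
J_p(K)=\E\min(T,K)+bQ_p(K)=\sum_{0\le t<K}Q_p(t)+bQ_p(K).
\]
Let $OPT(p)=\min_KJ_p(K)$. This is at most $b$ and is attained at a finite $K$. The Earth Mover's distance $EMD(\hat p,p)$ is the minimum of $\E|\hat T-T|$ over couplings of $\hat T\sim\hat p$ and $T\sim p$.

An \emph{instance}, fixed in advance, gives each of $n$ skiers an integer arrival time $a_i$, a prediction $\hat p_i$ and a truth $p_i$. The season lengths $T_i\sim p_i$ are independent. The algorithm knows $b$ and $n$, and it learns of skier $i$ and of $\hat p_i$ at time $a_i$. At each time $a_i+t$, provided that she has not yet bought, it sees whether $T_i>t$. If so, it must either buy for her or rent for another day. All observations at a given time precede the decisions at that time.

\paragraph{Benchmark: each skier's own optimal policy.}
Write $\eta_i=EMD(\hat p_i,p_i)$. The \emph{error} of the instance is $\frac1n\sum_i\eta_i$, and the loss of an algorithm is
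\[
\loss=\frac1n\Big(\E[\text{total cost}]-\sum_{i}OPT(p_i)\Big).
\]
An algorithm is \emph{$c$-consistent} if its loss is at most $c$ on every instance of error $0$. Its \emph{robustness} is the supremum of its loss over all instances. We assume throughout that $2\le c\le b/2$. The case $n=1$ is the model of~\cite{cd}.

\paragraph{The sharp Pinsker function.}
Let $\kl(r\|q)$ be the Kullback--Leibler divergence between Bernoulli distributions. Define
\[
V(m)=\min\{\kl(r\|q): q,r\in[0,1],\ r-q=m\}\qquad(0\le m<1),
\]
and $V(m)=\infty$ for $m\ge1$. This function gives the optimal form of Pinsker's inequality~\cite{vajda,fht}. It is convex because $\kl$ is jointly convex, and it tends to infinity as $m\to1$. We have $V(m)\ge2m^2$, and $V(m)\le\kl(\frac12+m\|\frac12)=2m^2+O(m^4)$ for $m\le\frac12$. So $V$ has an increasing inverse $v:[0,\infty)\to[0,1)$ with
\begin{equation}\label{eq:v}
v(z)\le\min(\sqrt z,1)\qquad\text{and}\qquad v(z)=\Omega(\min(\sqrt z,1)).
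\end{equation}
Moreover, $v(z)\sim\sqrt{z/2}$ as $z\to0$, and $v(z)\to1$ as $z\to\infty$.

\subsection{Our results}

Given $\eta\ge0$, put $y=\eta\sqrt n/c$ and $L=\ln(2+y)$. Our bounds consist of three terms:
\[
\cI=\min\big(\sqrt{b\eta},\,b\big),\qquad
\cA=b\min\Big(\frac\eta c,\ v\Big(\frac Ln\Big)\Big),\qquad
\cR=\min\Big(\eta,\ \frac bn\ln\frac bc\Big).
\]
Even an algorithm that is informed of $\eta$ pays $\Omega(\cI)$. The term $\cA$ is the cost of adapting to an unknown $\eta$, and it comes from buying just before a season ends. The term $\cR$ comes from renting for too long.

\paragraph{Main upper bound.}
A single algorithm achieves all three terms, and the last two tend to zero as the crowd grows.

\begin{restatable}{thm}{upperthm}\label{thm:upper}
There is a deterministic $c$-consistent algorithm which, for every $\eta\ge0$ and every instance of error at most $\eta$, has $\loss\le c+O(\cI+\cA+\cR)$.
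\end{restatable}

Taking $n=1$ and $c=\sqrt b$ recovers the main upper bound of~\cite{cd}. For larger $n$, we replace the fixed delay of that paper by a \emph{grace period} shared by the crowd. The predictions say how many skiers should have bought so far. We count purchases in excess of this number, and lengthen the grace period whenever the excess reaches a new maximum. The grace period never shrinks, so every outcome that the counter needs is available in time, however the seasons overlap.

The analysis rests on negative feedback. Once the grace period is $D$, each further excess purchase requires the adversary to lengthen a season by more than $D$ days. For small excesses, the grace period grows slightly more slowly than the reciprocal of the probability of seeing that excess by chance, which preserves consistency. For large excesses it grows linearly, which balances waiting against buying at $\sqrt{b\eta}$. Finally, one rental budget for the whole crowd replaces the individual cutoffs, so that the $b\ln(b/c)$ term is paid once instead of $n$ times. The proof is in Section~\ref{sec:alg}.

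\paragraph{Lower bounds.}
Call an instance \emph{symmetric} if all skiers arrive at time $0$ with the same prediction and the same truth. We prove the following in Section~\ref{sec:lower}.

\begin{restatable}{thm}{lowerthm}\label{thm:lower}
For every randomized $c$-consistent algorithm and every $\eta\ge4/b$, there is a symmetric instance of error at most $\eta$ on which $\loss=\Omega(\cI+\cA+\cR)$. This holds even if departures remain visible after a purchase.
\end{restatable}

When $\eta\ge c^2/b$ we have $c\le\cI$, so the two theorems match. For smaller $\eta$, the upper bound is $O(c)$. Thus, among skiers who arrive together, strangers are as useful as identically distributed companions, up to constants. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\eta=1$ & $\eta=\sqrt b$ & $\eta$ unbounded\\
\midrule
$n=1$ & $\sqrt b$ & $b$ & $b\log b$\\
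$n=\log b$ & $\sqrt b$ & $b\sqrt{\log\log b/\log b}$ & $b$\\
$n=b^{1/3}$ & $\sqrt b$ & $b^{5/6}\sqrt{\log b}$ & $b$\\
$n\ge b$ & $\sqrt b$ & $b^{3/4}$ & $b$\\
\midrule
any $n$, with $\eta$ known & $\sqrt b$ & $b^{3/4}$ & $b$\\
\bottomrule
\end{tabular}
\caption{The order of the optimal loss per skier at consistency $\sqrt b$.}\label{tab}
\end{table}

The gain requires both pooling and independence. If each skier's decisions ignore the other seasons, then following a random skier in a symmetric instance gives a one-skier algorithm, to which the bound for $n=1$ applies. The same reduction works if the guarantees must also hold when $T_1=\dots=T_n$.

\paragraph{Leading constants.}
Let $\loss^*$ be the infimum, over randomized $c$-consistent algorithms, of the worst loss on instances of error at most $\eta$. We determine it asymptotically in the regimes of the two logarithmic terms (Appendix~\ref{app:sharp}).

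\begin{restatable}{thm}{sharpthm}\label{thm:sharp}
The following hold along any sequence of parameters $(b,n,c,\eta)$.
\begin{enumerate}
\item[(a)] If $y\to\infty$ and $\cI=o(\cA)$, then $\loss^*=(1+o(1))\,b\,v(L/n)$.
\item[(b)] If $b=o(\cR)$, then $\loss^*=(1+o(1))\,\cR$.
\end{enumerate}
For each fixed $\eps\in(0,\frac12]$, one deterministic $c$-consistent algorithm, which is not given $\eta$, comes within a factor $\frac{1+\eps}{1-\eps}+o(1)$ of both values.
\end{restatable}

For example, at consistency $\sqrt b$ the optimal robustness of $n=o(\log b)$ skiers is $(1+o(1))\frac{b\ln b}{2n}$, so a single stranger already halves it. We do not determine the leading constant when $\cI$ or the linear part of $\cA$ dominates.

\paragraph{The price of not knowing the error.}
An algorithm that is told $\eta\ge4/b$ has optimal loss $\Theta(\cI)$ for every $n$, by~\cite{bmm} and Lemma~\ref{lem:lowI} below. We can therefore ask how closely one algorithm can track this curve (Appendix~\ref{app:price}).

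\begin{corollary}\label{cor:price}
Let $b\ge8$, and let $P^*$ be the infimum of all $P$ for which a single algorithm has loss at most $P\cdot\cI$ on instances of error at most $\eta$, for all $\eta\ge1$. Then $P^*=\Theta(1+(b/n)^{1/6})$. In particular, $P^*=O(1)$ if and only if $n=\Omega(b)$.
\end{corollary}

\paragraph{Crowds of unknown size.}
Knowledge of $n$ affects only the constants (Appendix~\ref{app:unknown}).

\begin{restatable}{thm}{unknownthm}\label{thm:unknown}
There is a deterministic algorithm that is given only $b$ and $c$ and has $\loss=O(c+\cI+\cA+\cR)$ for every $n$, every $\eta$, and every instance of error at most $\eta$.
\end{restatable}

\subsection{Related work}\label{sec:related}

Ski rental with point predictions was introduced by Purohit, Svitkina and Kumar~\cite{purohit}. For distributional advice, Diakonikolas et al.~\cite{diak} study sample complexity, and Kim and Fan~\cite{kimfan} study consistency and robustness as competitive ratios. Our benchmark and error measure are those of~\cite{bmm,cd}. Both papers delay the predicted buying time, and the question of an unknown error is raised in~\cite{bmm}. From~\cite{cd} we also take the idea of obtaining robustness from the exponential decay of the predicted tail before its optimal threshold.

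Antoniadis et al.~\cite{dpm} treat a sequence of idle periods with point predictions, measured against the offline optimum. They match the best setting of their trust parameter up to a factor $1+\eps$ and an additive term. There, each period is over, and its length known, before the next begins. In our model all decisions may fall due together, and buying hides the rest of a season. Multi-agent ski rental~\cite{istrate,wang} does have concurrent skiers, but it links them through a joint purchase, whereas ours share only information. We know of no earlier bounds for pooling concurrent instances with distributional predictions.

The benefit of solving unrelated statistical problems jointly was discovered by Robbins~\cite{robbins} and Stein~\cite{stein}. Gupta and Kallus~\cite{gk} demonstrate it for offline stochastic optimization from samples. Several of our tools also have precedents. Driving a threshold by a running count of excess errors is the mechanism of adaptive conformal inference~\cite{aci}, and nonlinear functions of that count are used in~\cite{pid}. Responses of the form $\exp(\Theta(x^2/n))$ to a running sum $x$ appear in parameter-free online learning~\cite{mo}. Our lower bound for $\cA$ is a two-point argument of the kind used for adaptive estimation by Lepski~\cite{lepski} and by Brown and Low~\cite{bl}.

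\section{Main algorithm}\label{sec:alg}

This section proves the upper bound, which we restate.

\upperthm*

Let $K_i$ be a finite optimal threshold for $\hat p_i$, and let $q_i=Q_{\hat p_i}(K_i)$ be the predicted probability that skier $i$ buys. She is \emph{due} at time $d_i=a_i+K_i$. We number the skiers in order of due time, breaking ties in a fixed way, so the numbering depends only on the instance. Rent for the first $K_i$ days of skier $i$ is called \emph{scheduled rent}.

Fix $\eps\in(0,\frac12]$; for Theorem~\ref{thm:upper} it suffices to take $\eps=\frac12$. Put $\kappa=\eps c/2$, and for $x\ge0$ define
\[
g(x)=\kappa\,e^{(1-\eps)nV(x)},\qquad h(x)=\inf_{u\ge0}\big\{g((x-u)^+)+\eps bu\big\}.
\]
The function $h$ follows $g$ until the slope reaches $\eps b$ and is linear afterwards. It is nondecreasing, $h(0)=\kappa$, and for all $x,w\ge0$,
\begin{equation}\label{eq:h}
\min(g(x),\eps bw)\le h(x+w)\le g(x)+\eps bw.
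\end{equation}
For the upper bound, take $u=w$. For the lower bound, note that either $u\ge w$ or $x+w-u\ge x$.

\begin{algorithm}
\caption{Main algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Set $X_0=M_0=0$ and $B=nb+\frac{b}{1-\eps}\big(n\ln\frac1\eps+\ln\frac{2b}c\big)$.
\STATE Give skier $i$ the grace period $D_i=\lfloor h(M_{i-1})\rfloor$, and use the threshold $K_i+D_i$ for her.
\STATE Let $Y_i=\mathbf 1\{T_i>K_i+D_i\}$. Set $X_i=X_{i-1}+(Y_i-q_i)/n$ and $M_i=\max(M_{i-1},X_i)$.
\STATE If the decisions at some time would raise the total scheduled rent above $B$, \emph{abort} instead: buy for every skier who is still renting, and for every later skier on arrival.
\end{algorithmic}
\end{algorithm}

We call Algorithm~\ref{alg} without its last step the \emph{base algorithm}. The variables $D_i,Y_i,X_i,M_i$ always refer to the base algorithm.

These steps can be carried out online. Skier $i$ rents until $d_i$ in any case. By then everyone due no later than she is has arrived, so her number is known. Both $d_i$ and $D_i$ are nondecreasing in $i$, hence so are the deadlines $e_i=d_i+D_i$. By induction, $Y_1,\dots,Y_{i-1}$ are known at time $e_{i-1}$. So the algorithm can rent for skier $i$ until time $\max(d_i,e_{i-1})\le e_i$, compute $D_i$ at that time, and read off $Y_i$ at time $e_i$. Equal deadlines are processed in order of index.

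We begin with the effect of prediction error on one skier. These estimates are essentially those of~\cite{bmm,cd}.

\begin{lemma}\label{lem:emd}
Let $T\sim p$, $\hat T\sim\hat p$ and $\gamma=EMD(\hat p,p)$. For all integers $K,s\ge0$,
\[
\E\min(T,K)\le\E\min(\hat T,K)+\gamma,\qquad Q_p(K+s)\le Q_{\hat p}(K)+\frac{\gamma}{s+1}.
\]
Moreover, $OPT(\hat p)\le OPT(p)+3\min(\sqrt{b\gamma},b)$.
\end{lemma}

\begin{proof}
Take an optimal coupling. The first inequality holds because $\min(\cdot,K)$ is $1$-Lipschitz. If $T>K+s$, then $\hat T>K$ or $T-\hat T\ge s+1$, so Markov's inequality gives the second.

The last claim is trivial for $\gamma\ge b$. Otherwise, let $K$ be optimal for $p$ and let $s=\lfloor\sqrt{b\gamma}\rfloor$. The first two inequalities, with $p$ and $\hat p$ exchanged, give
\[
J_{\hat p}(K+s)\le J_p(K)+\gamma+s+\frac{b\gamma}{s+1}\le OPT(p)+3\sqrt{b\gamma}.\qedhere
\]
\end{proof}

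The next lemma is a maximal Chernoff bound, and it explains the choice of $g$.

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_n\in\{0,1\}$ be adapted to a filtration $(\mathcal F_j)$, let $\mu_j=\E[Y_j\mid\mathcal F_{j-1}]$, and let $\chi_j\in\{0,1\}$ be $\mathcal F_{j-1}$-measurable. Put $Z_k=\frac1n\sum_{j\le k}\chi_j(Y_j-\mu_j)$ and $\xi=\max_{0\le k\le n}Z_k$. Then $\E g(\xi)\le c/2$.
\end{lemma}

\begin{proof}
Fix $m\in(0,1)$, let $\theta\ge0$ be a subgradient of $V$ at $m$, and put $\psi=\theta m-V(m)$. Then $\theta m'-V(m')\le\psi$ for all $m'\ge0$, and in particular $\psi\ge0$. For a Bernoulli variable $Y$ of mean $\mu$, the Gibbs variational formula gives
\[
\ln\E e^{\theta(Y-\mu)}=\max_{r\in[0,1]}\{\theta(r-\mu)-\kl(r\|\mu)\}\le\psi.
\]
Indeed, the terms with $r<\mu$ are nonpositive, and $\kl(r\|\mu)\ge V(r-\mu)$ for the others. So $\exp(\theta nZ_k-k\psi)$ is a nonnegative supermartingale starting at $1$. It is at least $e^{nV(m)}$ whenever $Z_k\ge m$, and Ville's inequality gives $\Pr(\xi\ge m)\le e^{-nV(m)}$. Thus $nV(\xi)$ is stochastically dominated by a standard exponential variable, and $\E g(\xi)\le\kappa/\eps=c/2$.
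\end{proof}

We now come to the main step, which bounds the excess purchases and the waiting by the same quantity. For the rest of the section, fix an instance of error at most $\eta$ and define
\[
\beta=\min\Big\{1,\ \frac\eta\kappa,\ \inf_{x>0}\Big(x+\frac1n+\frac{\eta}{h(x)}\Big)\Big\}.
\]

\begin{lemma}\label{lem:counter}
We have $\E X_n\le\beta$ and $\E h(M_n)\le c/2+\eps b\beta$.
\end{lemma}

\begin{proof}
It suffices to prove both bounds for each candidate value $\beta'$ in the definition of $\beta$. For $\beta'=1$, use $X_n\le M_n\le1$ and $h(1)\le\kappa+\eps b$.

For the other candidates, fix $x\ge0$. Let $\beta'=\eta/\kappa$ if $x=0$, and $\beta'=x+1/n+\eta/h(x)$ otherwise. Let $\mathcal F_j$ be generated by $T_1,\dots,T_j$, put $\chi_j=\mathbf 1\{M_{j-1}\ge x\}$, and define $\mu_j,Z_k,\xi$ as in Lemma~\ref{lem:max}. For every $k$,
\[
X_k=\frac1n\sum_{j\le k}(1-\chi_j)(Y_j-q_j)+\frac1n\sum_{j\le k}\chi_j(\mu_j-q_j)+Z_k.
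\]
The indices $j\le k$ with $\chi_j=0$ form an initial segment, which is empty if $x=0$. If it is nonempty and ends at $\nu$, then the first term equals $X_\nu\le M_{\nu-1}+1/n<x+1/n$.

For the second term, $D_j$ is $\mathcal F_{j-1}$-measurable and $T_j$ is independent of $\mathcal F_{j-1}$. By Lemma~\ref{lem:emd},
\[
\mu_j=Q_{p_j}(K_j+D_j)\le q_j+\frac{\eta_j}{D_j+1}.
\]
If $\chi_j=1$, then $D_j+1\ge h(x)$. So the second term is at most $\eta/h(x)$.

We conclude that $X_k\le\beta'+Z_k$ for all $k$. Since $\E Z_n=0$, this gives $\E X_n\le\beta'$. It also gives $M_n\le\xi+\beta'$, so $h(M_n)\le g(\xi)+\eps b\beta'$ by~\eqref{eq:h}. Now apply Lemma~\ref{lem:max}.
\end{proof}

\begin{lemma}\label{lem:base}
The base algorithm has $\loss\le c/2+\eta+3\cI+(1+\eps)b\beta$. Moreover,
\begin{equation}\label{eq:beta}
\beta\le\frac{v(L/n)}{1-\eps}+2\sqrt{\frac{\eta}{\eps b}}+\frac{3}{\eps\sqrt n},
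\end{equation}
and $b\beta=O(\cI+\cA)$ when $\eps=\frac12$.
\end{lemma}

\begin{proof}
Skier $i$ pays at most $\min(T_i,K_i)+h(M_n)+bY_i$, and $\sum_iY_i=\sum_iq_i+nX_n$. By Lemmas~\ref{lem:emd} and~\ref{lem:counter}, the expected cost per skier is at most
\[
\frac1n\sum_i\big(\E\min(\hat T_i,K_i)+bq_i\big)+\eta+\frac c2+(1+\eps)b\beta,
\]
where $\hat T_i\sim\hat p_i$. The $i$th summand is $OPT(\hat p_i)\le OPT(p_i)+3\min(\sqrt{b\eta_i},b)$. Jensen's inequality gives the first claim.

For~\eqref{eq:beta} we may assume $\eta>0$. Let $x_0=v(L/n)/(1-\eps)$ and $w=\sqrt{\eta/(\eps b)}$. Since $V$ is convex and $V(0)=0$, we have $(1-\eps)V(x_0)\ge L/n$, and so $g(x_0)\ge\kappa e^L\ge\kappa y$. By~\eqref{eq:h},
\[
\frac{\eta}{h(x_0+w)}\le\frac{\eta}{\kappa y}+\frac{\eta}{\eps bw}=\frac{2}{\eps\sqrt n}+w.
\]
Taking $x=x_0+w$ in the definition of $\beta$ proves~\eqref{eq:beta}.

Finally, let $\eps=\frac12$. If $\eta\ge b$, then $b\beta\le b=\cI$. Otherwise, note that $1/\sqrt n=O(v(L/n))$ by~\eqref{eq:v}, because $L\ge\ln2$. So~\eqref{eq:beta} gives $b\beta=O(b\,v(L/n)+\cI)$. We also have $b\beta\le4b\eta/c$, and the claim follows.
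\end{proof}

It remains to analyze the budget. The next lemma turns the tail decay observed in~\cite{cd} into a moment bound. Its proof is the classical one for lifetimes that are ``new better than used in expectation''~\cite{mp}.

\begin{lemma}\label{lem:mgf}
Let $K$ be a finite optimal threshold for $\hat p$, and let $S=\min(\hat T,K)$ with $\hat T\sim\hat p$. Then $\E e^{\theta S/b}\le1/(1-\theta)$ for all $\theta\in[0,1)$.
\end{lemma}

\begin{proof}
Let $W(t)=\E(S-t)^+$. For an integer $0\le t<K$, the inequality $J_{\hat p}(K)\le J_{\hat p}(t)$ gives
\[
W(t)=\sum_{u=t}^{K-1}Q_{\hat p}(u)\le bQ_{\hat p}(t)=b\Pr(S>t).
\]
The bound $W(t)\le b\Pr(S>t)$ extends to all real $t\ge0$, since $W$ is nonincreasing, $W(K)=0$, and $S$ is an integer. As $W'(t)=-\Pr(S>t)$ almost everywhere, we get $W(t)\le be^{-t/b}$. With $\lambda=\theta/b$, Taylor's formula yields
\[
\E e^{\lambda S}=1+\lambda W(0)+\lambda^2\int_0^\infty e^{\lambda t}W(t)\,dt\le1+\theta+\frac{\theta^2}{1-\theta}=\frac1{1-\theta}.\qedhere
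\]
\end{proof}

\begin{lemma}\label{lem:full}
Algorithm~\ref{alg} satisfies both of the following:
\begin{align}
\loss&\le c+\eta+4\cI+(1+\eps)b\beta,\label{eq:small}\\
\loss&\le\frac{b\ln(b/c)}{(1-\eps)n}+O\big(b\ln(1/\eps)\big).\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
Couple each $T_i$ optimally with $\hat T_i\sim\hat p_i$, independently over $i$. An abort requires $\sum_i\min(T_i,K_i)>B$, and hence
\[
\sum_i\min(\hat T_i,K_i)>B-nb\qquad\text{or}\qquad\sum_i|T_i-\hat T_i|>nb.
\]
By Lemma~\ref{lem:mgf} with $\theta=1-\eps$, the first event has probability at most $\eps^{-n}e^{-(1-\eps)(B-nb)/b}=c/(2b)$. By Markov's inequality, the second has probability at most $\min(\eta/b,1)\le\cI/b$. Algorithm~\ref{alg} agrees with the base algorithm until it aborts, and afterwards it pays at most $b$ per skier. So its loss exceeds that of the base algorithm by at most $c/2+\cI$. Together with Lemma~\ref{lem:base}, this proves~\eqref{eq:small}.

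On every realization, the total scheduled rent is at most $B$. In addition, each skier pays at most $h(1)\le b$ during her grace period and at most $b$ to buy. So the cost per skier is at most $B/n+2b$, which proves~\eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eta=0$ then $\beta=0$, so~\eqref{eq:small} shows that Algorithm~\ref{alg} is $c$-consistent. If $\eta>b$ then $\cI=b$, and taking the smaller of~\eqref{eq:small} and~\eqref{eq:large} gives
\begin{equation}\label{eq:R}
\loss\le\frac{\cR}{1-\eps}+O\big(b\ln(1/\eps)\big).
\end{equation}
For $\eps=\frac12$ this is $O(\cR+\cI)$. If $\eta\le b$ then $\eta\le\cI$, so~\eqref{eq:small} and Lemma~\ref{lem:base} with $\eps=\frac12$ give $\loss\le c+O(\cI+\cA)$.
\end{proof}

\section{Consistency vs.\ error tradeoff}\label{sec:lower}

We now show that each of the three terms is necessary.

\lowerthm*

Throughout this section, instances are symmetric and departures remain visible after a purchase. We first describe an arbitrary algorithm from the viewpoint of one skier.

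\begin{lemma}\label{lem:reduce}
Fix an algorithm and a prediction $\hat p$. There are a random seed $\omega$ and a threshold $\tau=\tau(\omega,U_1,\dots,U_{n-1})$ with the following properties. For every truth $p$,
\[
\loss=\E[J_p(\tau)-OPT(p)],
\]
where the $U_j\sim p$ are independent of each other and of $\omega$. For every $t$, the event $\{\tau\le t\}$ is determined by $\omega$ and the values $\min(U_j,t+1)$.
\end{lemma}

\begin{proof}
Let $\omega$ consist of the algorithm's random choices and a uniformly random skier $i$, and let the $U_j$ be the other season lengths. Let $\tau$ be the time at which the algorithm buys for $i$ if she never leaves. The actual run agrees with this one until she leaves, so she pays $\min(T_i,\tau)+b\mathbf 1\{T_i>\tau\}$. Since $T_i$ is independent of $\tau$, her expected cost is $\E J_p(\tau)$. By time $t$, the algorithm has seen only the values $\min(U_j,t+1)$ of the other seasons.
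\end{proof}

Since $J_p(\tau)-OPT(p)\ge0$, we may bound the loss from below by restricting to any event. Our first bound is known for one skier~\cite{bmm}; we check that a crowd does not help.

\begin{lemma}\label{lem:lowI}
For $\eta\ge4/b$, every algorithm, consistent or not, has $\loss\ge\cI/16$ on some instance of error at most $\eta$.
\end{lemma}

\begin{proof}
Let $s=\lfloor\min(\sqrt{b\eta}/2,\,b/4)\rfloor$, so that $s\ge1$ and $s\ge\cI/8$. The prediction $\hat p$ has mass $2s/b\le\frac12$ at $3s$ and the rest at $4b$. Let $p$ be obtained by moving the first atom to $s$. Then $EMD(\hat p,p)=4s^2/b\le\eta$.

We have $J_p(s)=b-s$, while $J_p(t)\ge b$ for $t<s$. Also $J_{\hat p}(0)=b$, while $J_{\hat p}(t)\ge b+s$ for all $t\ge s$. Indeed, $J_{\hat p}(t)$ equals $b+t$ for $t<3s$, is at least $3s+b-2s$ for $3s\le t<4b$, and is at least $2b$ for $t\ge4b$.

Nobody leaves before time $s$ under either distribution, so $\pi=\Pr(\tau<s)$ is the same under both. The loss is at least $s\pi$ when the truth is $p$, and at least $s(1-\pi)$ when it is $\hat p$.
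\end{proof}

For the term $\cA$, the algorithm sees unexpectedly few departures after the first day. It must decide whether this is chance or whether the missing skiers are about to leave. Below, $\mathbb P_q$ denotes the joint law of $\omega$ and $n-1$ independent Bernoulli$(q)$ bits.

\begin{lemma}\label{lem:test}
Let $0<q<r<1$ with $m=r-q\le\eta$. For every $c$-consistent algorithm, there are an event $F$ and an instance of error at most $\eta$ such that
\[
\mathbb P_q(F)\le\frac{2cm}{q\eta}\qquad\text{and}\qquad\loss\ge\big(1-\mathbb P_r(F)\big)\Big(bm-\frac{2\eta}m\Big).
\]
\end{lemma}

\begin{proof}
Let $s=\lfloor\eta/m\rfloor\ge1$, so that $s\ge\eta/(2m)$ and $s+1\le2\eta/m$. The prediction $\hat p$ has mass $1-q$ at $1$ and mass $q$ at $b+s+1$. The truth $p$ is obtained by moving mass $m$ from $1$ to $s+1$, so the error is $ms\le\eta$.

Let $F=\{\tau>s\}$. By Lemma~\ref{lem:reduce}, $F$ is determined by $\omega$ and the bits $\mathbf 1\{U_j>1\}$. These bits have mean $q$ under $\hat p$ and mean $r$ under $p$.

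For every $t>s$ we have $J_{\hat p}(t)\ge1+qs+qb=J_{\hat p}(1)+qs$. Consistency therefore gives $qs\,\mathbb P_q(F)\le c$, which implies the first claim. For every $t\le s$ we have $J_p(t)\ge br$, whereas $J_p(s+1)\le s+1+bq$. This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:lowA}
For $\eta\ge4/b$, every $c$-consistent algorithm has $\loss=\Omega(\cA)$ on some instance of error at most $\eta$.
\end{lemma}

\begin{proof}
Let $m=\frac1{32}\min(\eta/c,\sqrt{L/n},1)$, so that $bm\ge\cA/32$ by~\eqref{eq:v}. If $bm<2\sqrt{b\eta}$, then $bm\le2\cI$ and Lemma~\ref{lem:lowI} suffices. Otherwise $2\eta/m\le bm/2$, and we apply Lemma~\ref{lem:test} with $q=\frac12$ and $r=\frac12+m$. It gives
\[
\mathbb P_q(F)\le\frac{4cm}\eta\le\frac18\min\Big(1,\frac{\sqrt L}y\Big).
\]
Under $\mathbb P_q$, the likelihood ratio $d\mathbb P_r/d\mathbb P_q$ has second moment $(1+4m^2)^{n-1}\le e^{L/2}=\sqrt{2+y}$. By Cauchy--Schwarz,
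\[
\mathbb P_r(F)^2\le\frac18\min\Big(1,\frac{\sqrt L}y\Big)\sqrt{2+y}\le\frac14.
\]
The last step is clear for $y\le2$, and follows from $L\le2+y$ for $y\ge2$. Hence $\loss\ge bm/4$.
\end{proof}

For the term $\cR$ we use a geometric prediction, as in~\cite{cd}, and account for the probability that the entire crowd stays.

\begin{lemma}\label{lem:lowR}
Let $\delta\in(0,1)$ and $H=\lfloor(1-\delta)(1-1/b)\cR\rfloor$. Every $c$-consistent algorithm has $\loss\ge(H-b)\big(1-(c/b)^\delta\big)$ on some instance of error at most $\eta$.
\end{lemma}

\begin{proof}
We may assume $H>b$. Let $\rho=1-1/b$. Define $\hat p$ by $Q_{\hat p}(t)=\rho^t$ for $t<H$ and $Q_{\hat p}(H)=0$, and let $p$ be the point mass at $H$. The error is at most $H\le\eta$.

We have $J_{\hat p}(t)=b$ for all $t<H$, and $J_{\hat p}(H)=b-b\rho^H$. So consistency gives $\Pr_{\hat p}(\tau<H)\le c/(b\rho^H)$. Under $\hat p$, all the $U_j$ equal $H$ with probability at least $\rho^{H(n-1)}$. Therefore
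\[
\Pr\nolimits_p(\tau<H)\le\frac cb\,\rho^{-Hn}\le\frac cb\,e^{Hn/(b-1)}\le(c/b)^\delta.
\]
When $\tau\ge H$, we have $J_p(\tau)-OPT(p)=H-b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to force a constant fraction of each term separately. Lemmas~\ref{lem:lowI} and~\ref{lem:lowA} do this for $\cI$ and $\cA$. If $\cR<10b$, then $\cR\le10\min(\eta,b)\le10\,\cI$. If $\cR\ge10b$, apply Lemma~\ref{lem:lowR} with $\delta=\frac12$. Then $H-b\ge\frac38\cR-1-b\ge\cR/4$ and $1-\sqrt{c/b}\ge\frac14$, so $\loss\ge\cR/16$.
\end{proof}

\appendix

\section{Leading constants}\label{app:sharp}

\sharpthm*

\begin{proof}
We hold $\eps$ and $\delta$ fixed along the sequence and let them tend to zero afterwards.

\paragraph{Part (a).}
Write $\bar v=v(L/n)$. Since $y\to\infty$, eventually $\bar v\le\sqrt{L/n}\le y/\sqrt n=\eta/c$, and so $\cA=b\bar v$. As $\cI=o(b\bar v)$, eventually $\eta\le\cI=\sqrt{b\eta}$. It follows that
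\begin{equation}\label{eq:neg}
\eta=o(b\bar v^2)\qquad\text{and}\qquad c=\frac{\eta\sqrt n}y=o\Big(b\bar v\,\frac{\sqrt L}y\Big)=o(b\bar v).
\end{equation}

For the upper bound, \eqref{eq:small} now reads $\loss\le(1+\eps)b\beta+o(b\bar v)$. If $n\ge\sqrt L$, then $\bar v\sqrt n=\Omega(L^{1/4})$ by~\eqref{eq:v}, so~\eqref{eq:beta} gives $\beta\le(1+o(1))\bar v/(1-\eps)$. If $n<\sqrt L$, then $\bar v\ge v(\sqrt L)\to1$, and the same bound follows from $\beta\le1$.

For the lower bound, choose $q_0,r_0$ with $r_0-q_0=\bar v$ and $\kl(r_0\|q_0)=L/n$. Put
\[
q=(1-\delta)q_0+\delta/2,\qquad r=(1-\delta)r_0+\delta/2.
\]
Both lie in $[\delta/2,1-\delta/2]$. Their difference $m=(1-\delta)\bar v$ is at most $\sqrt{L/n}$, which is eventually at most $\eta$. By joint convexity, $\kl(r\|q)\le(1-\delta)L/n$. Lemma~\ref{lem:test} provides an event $F$ with $\mathbb P_q(F)\le4\sqrt L/(\delta y)$.

The log-likelihood ratio $\Lambda=\ln(d\mathbb P_r/d\mathbb P_q)$ is a sum of $n-1$ independent terms, each of absolute value at most $2m/\delta$. Under $\mathbb P_r$, its mean is at most $(1-\delta)L$ and its variance is at most $4L/\delta^2$. By Chebyshev's inequality,
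\begin{align*}
\mathbb P_r(F)&\le e^{(1-\delta/2)L}\,\mathbb P_q(F)+\mathbb P_r\big(\Lambda>(1-\delta/2)L\big)\\
&\le\frac{4\sqrt L\,(2+y)^{1-\delta/2}}{\delta y}+\frac{16}{\delta^4L}=o(1).
\end{align*}
By~\eqref{eq:neg} we have $2\eta/m=o(b\bar v)$, so Lemma~\ref{lem:test} gives $\loss\ge(1-\delta-o(1))\,b\bar v$.

\paragraph{Part (b).}
Eventually $\eta\ge\cR>b$, so the upper bound is~\eqref{eq:R}. Since $\ln(b/c)\ge\cR/b\to\infty$, we have $c/b\to0$ and $b\to\infty$. Lemma~\ref{lem:lowR} then gives $\loss\ge(1-\delta-o(1))\cR$.
\end{proof}

\section{The price of not knowing the error}\label{app:price}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For the upper bound, let $P=\max(1,(b/n)^{1/6})$, and apply Theorem~\ref{thm:upper} with $c=P\sqrt b\in[2,b/2]$. Let $\eta\ge1$, so that $c\le P\cI$. Since $\min(y,\sqrt L)\le\sqrt{2y}$ and $b/(c\sqrt n)\le P^2$,
\[
\cA\le\frac b{\sqrt n}\sqrt{2y}=\sqrt{2b\eta}\,\sqrt{\frac{b}{c\sqrt n}}\le P\sqrt{2b\eta}.
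\]
Also $\cA\le b$, so $\cA\le\sqrt2P\cI$. Finally, $\cR\le\cI$ if $\eta\le b$, and otherwise $\cR\le b\ln(b)/n\le6Pb=6P\cI$. The loss is therefore $O(P\cI)$.

For the lower bound, suppose that an algorithm achieves the factor $P$. Lemma~\ref{lem:lowI} gives $P\ge1/16$, which settles the case $n>b$. So let $n\le b$, and replace $P$ by $16P$ to ensure $P\ge1$. The algorithm is $c$-consistent for $c=P\sqrt b$. If $c>b/2$, then $P>\sqrt b/2$ and we are done. Otherwise take $\eta=c/\sqrt n\ge1$. Then $y=1$ and $\cA=\Omega(b/\sqrt n)$, so Theorem~\ref{thm:lower} gives
\[
\frac b{\sqrt n}=O\big(P\sqrt{b\eta}\big)=O\big(P^{3/2}\sqrt b\,(b/n)^{1/4}\big).
\]
Hence $P=\Omega((b/n)^{1/6})$.
\end{proof}

\section{Crowds of unknown size}\label{app:unknown}

\unknownthm*

\begin{proof}
In order of arrival, place the skiers into blocks $j=0,1,\dots$ of capacity $n_j=2^j$. Every block that is opened has $n_j\le n$. Run a separate copy of the base algorithm on block $j$, with $\eps=\frac12$ and with $n_j$ in place of $n$.

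The blocks share one budget. \emph{Stage $j$} is the period during which $j$ is the most recently opened block. In stage $j$, the total scheduled rent over all blocks is limited to $B_j=2b(\ln(b/c)+4n_j)$. If this limit is about to be exceeded, blocks $0,\dots,j$ abort permanently, so all their present and future members buy. Later blocks start normally.

\paragraph{The loss without aborts.}
For the analysis, fill the last block with dummy skiers who have exact predictions and arrive after all real seasons and deadlines have passed. A dummy's threshold is independent of her own season, so she contributes nonnegative loss. Let $\Gamma_j$ be the sum of the $\eta_i$ in block $j$, so that $\sum_j\Gamma_j\le n\eta$. Put
\[
L_j=\ln\Big(2+\frac{\Gamma_j}{c\sqrt{n_j}}\Big)\le L+\frac12\ln\frac n{n_j}.
\]
By Lemma~\ref{lem:base}, the total loss of block $j$ is
\[
O\Big(n_jc+\Gamma_j+\min\big(\sqrt{b\Gamma_jn_j},\,bn_j\big)+b\min\big(\Gamma_j/c,\ \sqrt{n_jL_j},\ n_j\big)\Big).
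\]
The capacities grow geometrically, so $\sum_jn_j\le2n$, $\sum_j\sqrt{n_j}=O(\sqrt n)$ and $\sum_j\sqrt{n_jL_j}=O(\sqrt{nL})$. Summing over $j$ and using~\eqref{eq:v}, the loss per skier without aborts is $O(c+\eta+\cI+\cA)$.

\paragraph{The cost of aborts.}
Use the coupling of Lemma~\ref{lem:full}, and let $\Delta=\sum_i|T_i-\hat T_i|$. Blocks $0,\dots,j$ contain fewer than $2n_j$ skiers. Let $G_j$ be the event that the sum of $\min(\hat T_i,K_i)$ over these skiers exceeds $2b(\ln(b/c)+3n_j)$. By Lemma~\ref{lem:mgf} with $\theta=\frac12$,
\[
\Pr(G_j)\le2^{2n_j}e^{-3n_j}\,\frac cb\le e^{-n_j}\,\frac cb.
\]
An abort in stage $j$ implies that $G_j$ occurs or that $\Delta>2bn_j$. If the last abort occurs in stage $j$, then all aborts together add at most $2bn_j$ to the total cost. So the added cost is at most $\Delta+\sum_j2bn_j\mathbf 1\{G_j\}$, whose expectation is at most $n\eta+2c$. Thus $\loss=O(c+\eta+\cI+\cA)$.

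Finally, on every realization the total scheduled rent is at most $2b(\ln(b/c)+4n)$, and each skier pays at most $2b$ in addition. So we also have $\loss=O\big(b+\frac bn\ln\frac bc\big)$. Use the first bound when $\eta\le b$, and the smaller of the two when $\eta>b$.
\end{proof}

\end{document}
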